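# Identifying Latent Mediation Effects Without Sequential Ignorability or Effect Homogeneity via a Monotone Index Model with Three Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rank-Preserving Structural Equation Model (RAPSEM) of Morelli, Faleh and Brandt avoids sequential ignorability, but it relies on a linear outcome equation, linear measurement, and the absence of unobserved effect modification. We show that a two-arm trial can identify natural direct and indirect effects without any of the three. We assume that treatment and covariates reach the mediator through one index, that the covariates otherwise reach the outcome through a prognostic index shared by both arms, and that mean scores increase in these indices. The unobserved disturbances are independent of treatment and covariates, but they may confound and modify the effects on the outcome arbitrarily. Under continuity, joint variation of the indices, and overlap, one binary item each for the mediator and the outcome suffices, with all structural functions unknown. For linear indices with full covariate support, and outside explicit degenerate cases, identification holds if and only if three coefficient vectors are linearly independent. If the covariates are also Gaussian factors measured with Gaussian error, a moment estimator is $\sqrt N$-consistent and asymptotically normal under an explicit reliability condition. In that design we determine the exact exponent of the minimax rate, which is always positive.

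---

Randomizing a treatment does not randomize its mediator. The mediation formula (Pearl, 2001; Imai et al., 2010) therefore requires sequential ignorability, which excludes unmeasured mediator–outcome confounding. An alternative uses treatment–covariate interactions as instruments (Ten Have et al., 2007; Small, 2012; Zheng & Zhou, 2015). Morelli et al. (2025) brought this approach to latent variables under the name RAPSEM.

Their analysis leaves three obstacles. They regard the loss of nonparametric identification as the cost of avoiding sequential ignorability. They must exclude effect modification by the unmeasured confounders, and find the bias from a violation hard even to bound. They also leave dichotomous outcomes open. Functional form matters especially for latent constructs, because these have no natural scale and a monotone change of scale can create or remove an interaction.

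Related work retains restrictions of the same kind. Faleh et al. (2026) learn the instrument flexibly, but keep a parametric effect model without essential heterogeneity. Fu (2024) restricts the dependence between subgroup effects. Frölich and Huber (2017) obtain nonparametric results from a designated instrument for the mediator. Closest to our setting, Bruneel-Zupanc and Beyhum (2024) use interactions nonparametrically. Their endogenous variable is observed, and they assume individual rank invariance or a form of effect homogeneity.

This article removes the three obstacles in one model, in which rank preservation concerns covariate subgroups rather than individuals. Theorem 1 gives a mediation formula that uses four regression functions, under index, support and overlap conditions. Theorem 2 shows that nondegenerate linear-index designs need exactly three independent directions of covariate variation. For such designs with Gaussian latent covariates, Theorem 3 gives a $\sqrt N$ estimator when the covariates are reliable enough, and Theorem 4 gives the minimax exponent on both sides of that threshold. Neither estimator requires smoothness of the structural functions.

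Several ingredients come from earlier work. Using a response probability in place of a latent index follows Heckman and Vytlacil (2005), and matching on indices follows Vytlacil and Yildiz (2007). Chains of matches appear in Torgovitsky (2015) and D'Haultfœuille and Février (2015). Deaner and Kwon (2025) use a common ranking of subgroup means in regression discontinuity designs. Our contribution to identification is that the two arms together reveal which covariate directions are valid instruments, even though the mediator is never observed.

## 1 Setting and Causal Effect Definitions

Let $R\in\{0,1\}$ be the treatment, $X\in\mathbb R^d$ the latent baseline covariates, and $M^r$ the latent mediator under treatment $r$. Let $Y^{r,m}$ be the outcome score when treatment is set to $r$ and the mediator to $m$. Define
$$
\psi_{rr'}(x)=\operatorname E\big[Y^{r,M^{r'}}\mid X=x\big],\qquad \psi=\operatorname E\,\psi_{10}(X).
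$$
The natural direct and indirect effects are
$$
\operatorname{NDE}=\psi-\operatorname E[Y\mid R=0],\qquad \operatorname{NIE}=\operatorname E[Y\mid R=1]-\psi .
$$
They do not depend on the scale of the latent mediator. For a binary outcome they are risk differences. For the reference indicator of a linearly measured latent outcome, they equal the effects on that latent outcome.

## 2 Model Formulation

### 2.1 Measurement Model

We observe $N$ independent copies of $(R,X^*,Z,Y)$. The covariate indicators follow a factor model
$$
X^*=\tau+\Lambda X+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Theta),
$$
where $\Lambda$ has full column rank, $\Theta\succ0$, and $(\tau,\Lambda,\Theta)$ is identified by the usual constraints. Theorems 1 and 2 also hold when $X$ is observed directly.

The mediator score is $Z=z(M,U)\in\mathbb R^K$. The function $z$ is unknown and is the same in both arms. The variable $U$, of any dimension, collects all unmeasured confounders and the response errors of mediator and outcome. The outcome score lies in $\mathbb R^J$, and its measurement model is absorbed into the outcome equation. The leading case is $K=J=1$, where each score may be a single binary item.

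### 2.2 Structural Model

The structural equations are
$$
M^r=\mu\big(a_r(X),U\big),\qquad Y^{r,m}=q\big(r,m,g(X),U\big). \tag{1}
$$
We call $a_0,a_1:\mathbb R^d\to\mathbb R^K$ the mediator indices and $g:\mathbb R^d\to\mathbb R^J$ the prognostic index. The functions $\mu,q,z,a_0,a_1,g$ and the distribution of $U$ are all unknown. In particular, $q$ may contain arbitrary interactions among treatment, mediator, prognostic index and confounders. Write
$$
\Pi(a)=\operatorname E\,z\big(\mu(a,U),U\big),\qquad
\Psi_r(a,g)=\operatorname E\,q\big(r,\mu(a,U),g,U\big).
$$

## 3 Assumptions

### Causal Assumptions

**Assumption 1 – Randomization.** The variables $R,X,U,\epsilon$ are mutually independent, $0<P(R=1)<1$, $M=M^R$, and $Y=Y^{R,M}$.

Any confounder can be written as a function of $X$ and independent noise. The independence of $U$ and $X$ therefore has force only in combination with (1). Together they say that every path from $X$ to the outcome that avoids the mediator passes through $g(X)$. They also say that treatment and covariates act on the mediator through the same index.

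**Assumption 2 – Subgroup Rank Preservation.** The function $\Pi$ is injective, and so is $\Psi_r(a,\cdot)$ for all $r$ and $a$. When $K=J=1$, these functions are strictly increasing.

Thus, at a fixed mediator index, a better prognosis gives a higher mean outcome in either arm. Individuals may change ranks freely. Linear, probit, logit and graded response equations, oriented increasingly, are standard examples.

**Assumption 3 – Regularity.** The scores are integrable. The density of $X$ is positive on a given open set $\mathcal X$ and zero elsewhere. The functions $p_r(x)=\Pi(a_r(x))$ and $y_r(x)=\Psi_r(a_r(x),g(x))$ are continuous on $\mathcal X$.

By Assumption 1,
$$
\begin{gathered}
\operatorname E[Z\mid R=r,X=x]=p_r(x),\qquad \operatorname E[Y\mid R=r,X=x]=y_r(x),\\
\psi_{rr'}(x)=\Psi_r\big(a_{r'}(x),g(x)\big).
\end{gathered}\tag{2}
$$
We call a quantity *identified* if it takes the same value in all models that satisfy Assumptions 1–3 and generate the observed distribution.

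### Structural Assumption

**Assumption 4 – Joint Variation.** The set $\mathcal T=\{(a_0(x),a_1(x),g(x)):x\in\mathcal X\}$ is open in $\mathbb R^{2K+J}$, and its section at each fixed value of $g$ is connected.

This replaces the interaction requirement of RAPSEM. For $K=J=1$, it implies that treatment changes the ordering, on the mediator, of some subgroups with equal prognosis. No monotone rescaling can create or remove such an interaction.

## 4 Identification

### 4.1 A Mediation Formula Without Sequential Ignorability

Call two covariate profiles $x,x'\in\mathcal X$ *matched* if, in at least one arm $r$,
$$
p_r(x)=p_r(x')\quad\text{and}\quad y_r(x)=y_r(x').
$$
Call them *linked* if a finite chain of matched pairs joins them. Different steps of the chain may use different arms.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) The distribution of $X$ and the functions $p_0,p_1,y_0,y_1$ are identified. Moreover,*
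$$
\psi_{rr'}(x)=y_r(x')\quad\text{for every }x'\text{ linked to }x\text{ with }p_r(x')=p_{r'}(x). \tag{3}
$$

*(b) Under Assumption 4, $x$ and $x'$ are linked if and only if $g(x)=g(x')$. Hence $\psi_{rr'}(x)$ is identified whenever the overlap condition*
$$
\big(a_{r'}(x),g(x)\big)\in\big\{(a_r(x'),g(x')):x'\in\mathcal X\big\}
$$
*holds. If it holds for $(r,r')=(1,0)$ and almost every $x$, then NDE and NIE are identified.*

After recovering the regression functions, the proof uses only (2) and injectivity. It therefore also covers the additive rank-preserving model with linear measurement and an arbitrary mediator equation. In that model one takes $a_r(x)=\operatorname E[M^r\mid X=x]$, $\Pi(a)=a$, and $\Psi_r(a,g)=\theta_r r+\theta_m a+g$.

### 4.2 How Many Covariates Are Needed

We next keep the linear predictors of RAPSEM and leave the other functions unknown.

**Assumption 5 – Linear Indices.** We have $K=J=1$, both scores lie in $[0,1]$, and $\mathcal X=\mathbb R^d$. The indices are $a_r(x)=\alpha_r+\gamma_r^\top x$ and $g(x)=\beta^\top x$.

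Write $A_r=a_r(X)$ and $G=g(X)$.

**Theorem 2.** *Let the data be generated under Assumptions 1–3 and 5.*

*(a) If $\gamma_0,\gamma_1,\beta$ are linearly independent, then all $\psi_{rr'}(x)$ are identified, and so are NDE and NIE.*

*(b) Suppose that each pair $(\gamma_r,\beta)$ is linearly independent, that $a_0\ne a_1$, and that $\gamma_0+\gamma_1$ is not a multiple of $\beta$. If $\gamma_0,\gamma_1,\beta$ are linearly dependent, then neither NDE nor NIE is identified.*

Part (b) holds for every choice of structural functions. Outside the listed exceptions, two covariates fail however strong the interaction is.

### 4.3 Instrumental Variable Interpretation

A change of covariates that moves $A_r$ and leaves $G$ fixed is a valid instrument, but the analyst does not know which changes these are. The regressions in arm $r$ reveal the plane spanned by $\gamma_r$ and $\beta$. In case (a) of Theorem 2, the two planes meet exactly in the line spanned by $\beta$. This determines the valid instruments.

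The usual interaction instrument need not be valid here. Let $X$ and $U_Y$ be standard normal, and let $Y=1\{\theta R+G+U_Y>0\}$, so that the mediator has no effect. With an additive, linearly measured mediator, linear $G$-estimation of the mediator coefficient targets
$$
\frac{\operatorname{Cov}\{y_1(X)-y_0(X),\,A_1-A_0\}}{\operatorname{Var}(A_1-A_0)}
=\frac{\beta^\top(\gamma_1-\gamma_0)}{|\gamma_1-\gamma_0|^2}\,\operatorname E\big[\varphi(\theta+G)-\varphi(G)\big],
$$
where $\varphi$ is the standard normal density. This is nonzero whenever $\theta\neq0$ and $\beta^\top(\gamma_1-\gamma_0)\ne0$. In case (a) of Theorem 2, formula (3) correctly gives $\operatorname{NIE}=0$.

## 5 Estimation

### 5.1 Notation

**Assumption 6 – Gaussian Covariates.** After standardization, $X\sim\mathcal N(0,I_d)$. The vectors $\gamma_0,\gamma_1,\beta$ are linearly independent. An asymptotically linear estimator of $(\tau,\Lambda,\Theta)$ is computed from the covariate indicators. The pair $(\alpha,\sigma)$ defined next lies in the interior of a known compact rectangle $\mathcal A\subset\mathbb R\times(0,\infty)$.

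Increasing affine changes of the indices can be absorbed into $\mu$ and $q$. We may therefore write
$$
A_1=\gamma_1^\top X,\qquad A_0=\alpha+\sigma\bar\gamma^\top X,\qquad \beta=c\gamma_1+e,
$$
with unit vectors $\gamma_1,\bar\gamma,e$ and $e\perp\gamma_1$. Put $B=(\gamma_1,e)^\top$ and
$$
W=BX=\binom{A_1}{G-cA_1}\sim\mathcal N(0,I),\qquad
W^\circ=\binom{A_0}{G-cA_0}\sim\mathcal N(\nu,S).
$$
Here $S\succ0$, and $(\nu,S)$ is a smooth function of the index coefficients. With $f(w)=\Psi_1(w_1,cw_1+w_2)$,
$$
\operatorname E[Y\mid R=1,X]=f(W),\qquad \psi=\operatorname E f(W^\circ).
$$

Let $\tilde X=\operatorname E[X\mid X^*]$ be the regression factor score, with covariance $Q$. Put $\tilde W=B\tilde X$ and $C=BQB^\top$. The matrix $C$ is the reliability of the two indices in the treated arm, and $0\prec C\prec I$. Given $X^*$, we have $W\sim\mathcal N(\tilde W,I-C)$. Define
$$
Th(v)=\int h\,d\mathcal N(v,I-C),
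$$
so that $\operatorname E[h(W)\mid X^*]=Th(\tilde W)$.

### 5.2 First Stage

With Gaussian covariates, linear regression slopes lie in the span of the index vectors (Brillinger, 1982; Li, 1991). We use the disattenuated slopes
$$
b_r^Z=\operatorname E[Q^{-1}\tilde XZ\mid R=r],\qquad b_r^Y=\operatorname E[Q^{-1}\tilde XY\mid R=r].
$$
For a standard normal $\xi$, let $\Gamma(\alpha,\sigma)=\operatorname E[(1,\xi)^\top\Pi(\alpha+\sigma\xi)]$.

**Lemma 1.** *Under Assumptions 1–3, 5 and 6, we have $b_r^Z=s_r\gamma_r$ and $b_r^Y=u_r\gamma_r+v_r\beta$ with $s_r,v_r>0$. The Jacobian of $\Gamma$ is continuous, symmetric and positive definite. Hence $\Gamma$ is injective and has a Lipschitz inverse on $\Gamma(\mathcal A)$.*

Normalizing $b_0^Z$ and $b_1^Z$ gives $\bar\gamma$ and $\gamma_1$. Next,
$$
b_1^Y=\frac{v_1}{v_0}\,b_0^Y-\frac{v_1u_0}{v_0s_0}\,b_0^Z+\frac{u_1}{s_1}\,b_1^Z .
$$
The three vectors on the right are linearly independent, so least squares recovers their coefficients. Subtracting the last term from $b_1^Y$ gives $v_1\beta$, and hence $c$ and $e$. The control arm also supplies the value of $\Gamma$ at the true parameters:
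$$
\Gamma_0=\big(\operatorname E[Z\mid R=0],\ |b_0^Z|\big)^\top .
$$
The first stage replaces all these moments by sample moments.

### 5.3 Second Stage

The second stage uses the treated arm to solve $\Gamma(\alpha,\sigma)=\Gamma_0$ and then to estimate $\psi$. First-stage estimates are substituted throughout. An estimator is set to zero if a step in its construction is undefined.

**Series estimator.** Let $1/\cosh\ell_1$ and $1/\cosh\ell_2$ be the eigenvalues of $C$, with $\ell_i>0$. Let $w_{(1)},w_{(2)}$ be the coordinates of $w$ in a corresponding orthonormal eigenbasis. With $H_n$ the orthonormal Hermite functions, define for $k\in\{0,1,\dots\}^2$
$$
h_k(w)=\prod_{i=1}^2\frac{H_{k_i}\big(w_{(i)}/\sqrt{\tanh\ell_i}\big)}{(\tanh\ell_i)^{1/4}},\qquad
E_k=k_1\ell_1+k_2\ell_2,\qquad
\lambda_k=e^{-E_k}\prod_{i=1}^2\Big(\frac{1+e^{-2\ell_i}}{4\pi}\Big)^{1/2}.
$$
Compute the first stage on one half of the sample, and let $\mathbb P_1$ average over the treated units in the other half. For $V\in\{Y,Z\}$ and a function $D$ with coefficients $D_k=\int Dh_k$, set
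$$
\hat I_V(D)=\sum_{E_k\le\log N}D_k\,\lambda_k^{-1}\,\mathbb P_1\big[V\,Th_k(\tilde W)\big].
$$
Let $D_{\alpha,\sigma}$ be the density of $\mathcal N(\nu,S)$ at a trial value $(\alpha,\sigma)$. Choose $(\check\alpha,\check\sigma)\in\mathcal A$ to minimize the distance from $\hat\Gamma_0$ to
$$
\check\Gamma(\alpha,\sigma)=\Big(\hat I_Z(D_{\alpha,\sigma}),\ \hat I_Z\big(\sigma^{-1}(w_1-\alpha)D_{\alpha,\sigma}\big)\Big)^\top .
$$
The series estimator is $\check\psi=\hat I_Y(D_{\check\alpha,\check\sigma})$.

**Moment estimator.** When $S-I+C\succ0$, we can use ratios of normal densities:
$$
L=\frac{\varphi(\tilde W;\,\nu,\,S-I+C)}{\varphi(\tilde W;\,0,\,C)},\qquad
L_1=\frac{\varphi(\tilde W_1;\,\alpha,\,\sigma^2-1+C_{11})}{\varphi(\tilde W_1;\,0,\,C_{11})}.
$$
Now use the full sample, both for the first stage and for $\mathbb P_1$. Let $(\hat\alpha,\hat\sigma)$ be the solution of
$$
\mathbb P_1\big[Z\,(L_1,\ \sigma\,\partial_\alpha L_1)^\top\big]=\hat\Gamma_0 \tag{4}
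$$
nearest to $(\check\alpha,\check\sigma)$. The moment estimator is $\hat\psi=\mathbb P_1[LY]$, with $L$ evaluated at $(\hat\alpha,\hat\sigma)$.

## 6 Asymptotic Properties

We begin with the case in which the covariate reliability exceeds the difference between the index covariances of the two arms.

**Theorem 3.** *Let Assumptions 1–3, 5 and 6 hold, and suppose that*
$$
-C\prec S-I\prec C. \tag{5}
$$
*Then $\hat\psi-\psi=N^{-1}\sum_i\zeta_i+o_p(N^{-1/2})$ for i.i.d. variables $\zeta_i$ with mean zero and finite variance. The resulting estimators of NDE and NIE are $\sqrt N$-consistent and jointly asymptotically normal.*

Next we allow any $0\prec C\prec I$. Let $\ell=\operatorname{arcosh}(C^{-1})$, understood as a matrix function, and consider
$$
\tanh(\ell)\tanh(t\ell/2)\ \prec\ S\ \prec\ \tanh(\ell)\coth(t\ell/2). \tag{6}
$$
The values $t>0$ that satisfy (6) form an interval $(0,\omega)$ with $0<\omega\le\infty$. At $t=1$ the two bounds are $I-C$ and $I+C$. Thus (5) holds exactly when $\omega>1$.

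Fix the assignment probability, the covariate measurement parameters and the normalized index coefficients. Let $\Phi$ be the standard normal distribution function. For $0<\kappa\le1/8$, let $\mathcal P_\kappa$ contain all models with these parameters that satisfy Assumptions 1–3, 5 and 6, and in which $\Pi-\kappa\Phi$ and every $\Psi_r(a,\cdot)-\kappa\Phi$ are nondecreasing.

**Theorem 4.** *Let Assumptions 1–3, 5 and 6 hold, and put $\omega_*=\min(\omega,1)$.*

*(a) For $t<\omega_*$, we have $P(|\check\psi-\psi|>N^{-t/2})\to0$ in each such model, and uniformly over $\mathcal P_\kappa$.*

*(b) For $t>\omega_*$,*
$$
\liminf_{N\to\infty}\ \inf_{\psi_N}\ \sup_{P\in\mathcal P_\kappa}P\big(|\psi_N-\psi|>N^{-t/2}\big)\ge\tfrac12 ,
$$
*where the infimum is over all estimators, including those that know the fixed parameters.*

The minimax rate is therefore $N^{-\omega_*/2+o(1)}$, and the series estimator attains it without knowing $\omega$. The rate is polynomial, although recovering a whole regression function of finite smoothness under Gaussian covariate error has only logarithmic rates (Fan & Truong, 1993). The exponent depends on $C$ and $S$ alone, and not on the reliability of the mediator or outcome items.

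For example, let $Q=0.8I$ and let $\beta$ be orthogonal to $\gamma_0$ and $\gamma_1$. Then $S=\operatorname{diag}(\sigma^2,1)$, and Theorem 3 applies for $0.2<\sigma^2<1.8$. Outside this range,
$$
\omega=\log_2\left|\frac{\sigma^2+0.6}{\sigma^2-0.6}\right| .
$$
At $\sigma^2=3$ the best possible rate is about $N^{-0.29}$.

All proofs are in the appendices. Polynomial rates for very smooth functionals are known in density deconvolution (Butucea & Comte, 2009). Hermite perturbations and Mehler's formula were used for normal mixture lower bounds by Kim (2014) and Polyanskiy and Wu (2021).

## 7 Discussion

Avoiding sequential ignorability does not force a linear outcome model or homogeneous effects. In model (1), three independent directions of covariate variation can take their place, even for a binary outcome and a mediator measured by one binary item. This suggests a design goal. A trial should measure baseline variables that separately predict the mediator, its response to treatment, and the outcome. Condition (5) says how reliably they should be measured.

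The index restrictions are substantive. A prognostic index shared by both arms is the scale-free counterpart of the exclusion restriction in RAPSEM. It can fail if the covariates moderate an omitted mediator. The mediator equation also restricts unobserved heterogeneity in the response to treatment. These restrictions have testable consequences: under Assumptions 5 and 6, the four slope vectors must span only three dimensions, however large $d$ is.

The estimation results are narrower than Theorem 1, since they use linear indices and Gaussian covariates. They hold for fixed, linearly independent $\gamma_0,\gamma_1,\beta$, and precision should be expected to deteriorate near dependence. We do not claim efficiency for the moment estimator and have not studied its finite-sample behavior.

## Appendix A: Proof of Theorem 1

**(a)** Let $\Lambda^+$ be a left inverse of $\Lambda$. By independence, for $s\in\mathbb R^d$,
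$$
\operatorname E\big[Ye^{is^\top\Lambda^+(X^*-\tau)}\mid R=r\big]
=\operatorname E\big[y_r(X)e^{is^\top X}\big]\,\exp\big(-\tfrac12s^\top\Lambda^+\Theta\Lambda^{+\top}s\big).
$$
The last factor is known and nonzero. Uniqueness of Fourier transforms identifies the signed measure $y_r\,dP_X$. Replacing $Y$ by $Z$ and by $1$ identifies $p_r\,dP_X$ and $P_X$. Continuity then identifies $p_r$ and $y_r$ everywhere on $\mathcal X$.

Suppose $x,x'$ are matched in arm $r$. Injectivity of $\Pi$ gives $a_r(x)=a_r(x')$. Injectivity of $\Psi_r(a_r(x),\cdot)$ then gives $g(x)=g(x')$. Linked profiles therefore share the value of $g$.

If in addition $p_r(x')=p_{r'}(x)$, then $a_r(x')=a_{r'}(x)$. By (2),
$$
y_r(x')=\Psi_r\big(a_{r'}(x),g(x)\big)=\psi_{rr'}(x).
$$

**(b)** Fix a value of $g$. Profiles with this value are matched whenever they share $a_0$ or share $a_1$. Linking thus induces an equivalence relation on the corresponding section of $\mathcal T$.

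Every point of the section lies in an open product set $I_0\times I_1$ contained in the section. Two points $(a_0,a_1)$ and $(a_0',a_1')$ of this set are both matched with $(a_0,a_1')$. All equivalence classes are therefore open, and connectedness leaves only one class.

The overlap condition now supplies a profile $x'$ as required in (3). The requirements in (3) involve only identified functions. Hence the same $x'$ works in every observationally equivalent model, whether or not that model satisfies Assumption 4. ∎

## Appendix B: Proof of Theorem 2

**(a)** Linear independence gives $\mathcal T=\mathbb R^3$. Assumption 4 and overlap hold, so Theorem 1 applies.

**(b)** Linear dependence gives
$$
A_0=\lambda A_1+j(G)
$$
for a scalar $\lambda$ and an affine function $j$. The hypotheses imply $\lambda\notin\{0,-1\}$, and $j\not\equiv0$ if $\lambda=1$. Define
$$
\chi(a,g)=
\begin{cases}
\arctan\big[\{a-j(g)/(1-\lambda)\}^2\big],&\lambda\ne1,\\
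\arctan(a)\,\arctan(j(g)),&\lambda=1.
\end{cases}
$$
This function is bounded and has a bounded gradient.

The difference $\chi(A_1,G)-\chi(A_0,G)$ is almost surely nonzero and of one sign. For $\lambda\neq1$, the expression in braces at $A_0$ is $\lambda$ times its value at $A_1$, so the sign is that of $1-|\lambda|$. For $\lambda=1$, the difference is negative whenever $j(G)\ne0$.

Put $\chi_1=\chi$ and $\chi_0(a,g)=\chi(\{a-j(g)\}/\lambda,\,g)$, so that $\chi_0(A_0,G)=\chi_1(A_1,G)$. For small $\delta>0$, each map $g\mapsto g+\delta\chi_r(a,g)$ is an increasing bijection of $\mathbb R$. Denote its inverse by $\iota_r(a,\cdot)$.

Define a second model with the same mediator indices, prognostic index $G'=G+\delta\chi(A_1,G)$, and
$$
\mu'(a,U)=a,\qquad z'(a,U)=z(\mu(a,U),U),\qquad q'(r,a,g',U)=q\big(r,\mu(a,U),\iota_r(a,g'),U\big).
$$
Since $\iota_r(A_r,G')=G$, it generates exactly the same observations and regression functions. It has $\Pi'=\Pi$ and $\Psi'_r(a,g')=\Psi_r(a,\iota_r(a,g'))$, so it satisfies Assumptions 1–3. Its target is
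$$
\psi'=\operatorname E\,\Psi_1\big(A_0,\iota_1(A_0,G')\big).
$$
The sign of $\iota_1(A_0,G')-G$ is that of $\chi(A_1,G)-\chi(A_0,G)$. Strict monotonicity of $\Psi_1$ therefore gives $\psi'\ne\psi$. ∎

## Appendix C: Proof of Lemma 1

Since $\operatorname E[\tilde X\mid X]=QX$, we have $b_r^Z=\operatorname E[X\Pi(A_r)]$ and $b_r^Y=\operatorname E[X\Psi_r(A_r,G)]$. Components of $X$ orthogonal to the index vectors are centered and independent of the indices. This gives the stated form of the slopes, with
$$
s_r=\frac{\operatorname{Cov}(\Pi(A_r),A_r)}{\operatorname{Var}A_r},\qquad
v_r=\frac{\operatorname E[\Psi_r(A_r,G)\,G_r^\perp]}{\operatorname{Var}G_r^\perp},\qquad
G_r^\perp=G-\operatorname E[G\mid A_r].
$$
Both are positive by strict monotonicity. For $v_r$, condition on $A_r$, which is independent of $G_r^\perp$.

Next let $z_b=(b-\alpha)/\sigma$. Writing $\Pi$ as the integral of its Stieltjes measure gives
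$$
\Gamma(\alpha,\sigma)=\Big(\Pi(-\infty)+\int\{1-\Phi(z_b)\}\,d\Pi(b),\ \int\varphi(z_b)\,d\Pi(b)\Big)^\top .
$$
Its Jacobian is
$$
\frac1\sigma\int\begin{pmatrix}1&z_b\\ z_b&z_b^2\end{pmatrix}\varphi(z_b)\,d\Pi(b).
$$
This matrix is continuous in $(\alpha,\sigma)$. It is positive definite because $d\Pi$ has full support. Integration along line segments gives injectivity, and compactness of $\mathcal A$ gives the Lipschitz inverse. ∎

The quantities $s_r$, $v_r$ and the Jacobian are linear in $\Pi$ or $\Psi_r$, and are nonnegative for nondecreasing functions. Over $\mathcal P_\kappa$ they are therefore bounded below by $\kappa$ times their values for $\Phi$. The slopes then lie in a compact set on which the first-stage maps are smooth. Since the scores are bounded, the first-stage estimates are asymptotically linear in each model and $\sqrt N$-consistent uniformly over $\mathcal P_\kappa$.

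## Appendix D: Proof of Theorem 3

Because $\operatorname E[Y\mid X^*,R=1]=Tf(\tilde W)$ and $\tilde W\sim\mathcal N(0,C)$,
$$
\operatorname E[LY\mid R=1]=\int Tf\,d\mathcal N(\nu,S-I+C)=\int f\,d\mathcal N(\nu,S)=\psi .
$$
In the same way, $\operatorname E[L_1Z\mid R=1]=\operatorname E\,\Pi(\alpha+\sigma\xi)$ for all $(\alpha,\sigma)$ near the truth. Applying $\sigma\partial_\alpha$ gives $\operatorname E[\xi\Pi(\alpha+\sigma\xi)]$. The population version of (4) is thus $\Gamma(\alpha,\sigma)=\Gamma_0$.

We next find an integrable envelope. Condition (5) says $0\prec S-I+C\prec2C$, which implies
$$
2(S-I+C)^{-1}-C^{-1}\succ0 .
$$
At the true parameters, $L^2$ times the density of $X^*$ is therefore a multiple of a Gaussian density. Hence $\operatorname E[L^2e^{\delta|X^*|^2}]<\infty$ for some $\delta>0$. The $(1,1)$ entry of (5) gives the same conclusion for $L_1$.

Each weight is the exponential of a quadratic polynomial in $X^*$ whose coefficients are smooth in all parameters. On a small parameter neighborhood, the weight and its first two derivatives are bounded by a constant times its true value times $e^{\delta|X^*|^2/2}$. This envelope is square integrable.

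It follows that the left side of (4) and its parameter derivatives converge uniformly on that neighborhood. By Lemma 1, the limiting Jacobian in $(\alpha,\sigma)$ is nonsingular. With probability tending to one, (4) has a unique root in a fixed small neighborhood of the truth, and this root is consistent. It is the selected root, because $(\check\alpha,\check\sigma)$ is consistent by Appendix E.2.

A first-order expansion of (4) shows that $(\hat\alpha,\hat\sigma)$ is asymptotically linear. Let $\vartheta$ collect this pair and the first-stage parameters. A second expansion gives
$$
\hat\psi-\psi=\frac1N\sum_{i=1}^N\frac{R_i(L_iY_i-\psi)}{P(R=1)}
+\operatorname E[Y\,\partial_\vartheta L\mid R=1]^\top(\hat\vartheta-\vartheta)+o_p(N^{-1/2}),
$$
where $L_i$ here denotes the true weight $L$ for unit $i$. The arm means are also asymptotically linear, so the central limit theorem completes the proof. ∎

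## Appendix E: Proof of Theorem 4

### E.1 Hermite Expansions

We use three classical facts about Hermite functions. The first is Mehler's formula: for $0<\rho<1$,
$$
\sum_n\rho^nH_n(x)H_n(y)=\frac1{\sqrt{\pi(1-\rho^2)}}\exp\Big\{-\frac{(1+\rho^2)(x^2+y^2)-4\rho xy}{2(1-\rho^2)}\Big\}.
$$
The second is the generating function (see Bargmann, 1961):
$$
\sum_nH_n(x)\frac{z^n}{\sqrt{n!}}=\pi^{-1/4}\exp\big(-x^2/2+\sqrt2\,xz-z^2/2\big).
$$
The third is that the $H_n$ are uniformly bounded, and that $xH_n$ and $H_n'$ are linear combinations of $H_{n\pm1}$ with coefficients $O(\sqrt{n+1})$. With $|k|=k_1+k_2$, this gives
$$
\sup_w(1+|w|)^3\big(|h_k(w)|+|\nabla h_k(w)|\big)\lesssim(1+|k|)^2,\qquad \|h_k\|_1\lesssim(1+|k|)^2. \tag{7}
$$

Let $W'$ be a conditionally independent copy of $W$ given $\tilde W$. In the eigenbasis of $C$, the pairs $(W_{(i)},W'_{(i)})$ are independent and standard bivariate normal, with correlations $1/\cosh\ell_i$. Mehler's formula with $\rho=e^{-\ell_i}$ shows that the density of $(W,W')$ is $\sum_k\lambda_kh_k(w)h_k(w')$. Hence, for every bounded $f$,
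$$
\operatorname E\big[f(W)\,Th_k(\tilde W)\big]=\lambda_k\int fh_k,\qquad
\operatorname E\big[Th_k(\tilde W)^2\big]=\lambda_k. \tag{8}
$$

**Lemma 2.** *Let $D$ be the density of $\mathcal N(\nu,S)$.*

*(i) If (6) holds at $t$, then $|D_k|\lesssim e^{-tE_k/2}$. The same bound holds for the coefficients of $(w_1-\nu_1)D$. The constants are uniform over compact sets of $(C,\nu,S)$ on which $0\prec C\prec I$ and (6) hold.*

*(ii) Suppose $\omega<\infty$ and fix $\delta>0$. For every large $N$ there is a $k$ with*
$$
\log N\le E_k\le(1+\delta)\log N,\qquad |D_k|\ge N^{-\omega(1+\delta)/2-o(1)}.
$$

*Proof.* **(i)** Work in the eigenbasis of $C$, and put $\bar S=(\tanh\ell)^{-1/2}S(\tanh\ell)^{-1/2}$. Integrating the generating function against $D$ gives, for $z\in\mathbb C^2$,
$$
F(z):=\sum_kD_k\frac{z^k}{\sqrt{k!}}=D_0\exp\big(\tfrac12z^\top\Delta z+b^\top z\big),\qquad \Delta=I-2(I+\bar S)^{-1},
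$$
with $D_0>0$ and $b\in\mathbb R^2$. Orthogonality of monomials gives
$$
\sum_ke^{tE_k}D_k^2=\pi^{-2}\int_{\mathbb C^2}\big|F(e^{t\ell/2}z)\big|^2e^{-|z|^2}\,dz .
$$

Let $\Delta_t=e^{t\ell/2}\Delta e^{t\ell/2}$. For $z=x+iy$, the quadratic part of the exponent in the integrand is
$$
-x^\top(I-\Delta_t)x-y^\top(I+\Delta_t)y .
$$
The integral is therefore finite exactly when $\|\Delta_t\|<1$, that is, when $-e^{-t\ell}\prec\Delta\prec e^{-t\ell}$. Inversion reverses the order of positive definite matrices, so this condition is equivalent to
$$
\tanh(t\ell/2)\prec\bar S\prec\coth(t\ell/2),
$$
which is (6). Where it is finite, the Gaussian integral is continuous in the parameters. This proves the bound for $D$ and its uniformity.

The function $(w_1-\nu_1)D$ is a directional derivative of $D$ with respect to $\nu$. Its generating function is thus $F$ times an affine function of $z$, and the same argument applies.

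**(ii)** By continuity, $\|\Delta_\omega\|=1$. Let $v$ be a real unit eigenvector of $\Delta_\omega$ with eigenvalue $\varsigma\in\{-1,1\}$. Put $P_k=e^{\omega E_k/2}D_k$. For some real $b_*$,
$$
F(\zeta e^{\omega\ell/2}v)=D_0e^{\varsigma\zeta^2/2+b_*\zeta}=\sum_nc_n\frac{\zeta^n}{\sqrt{n!}},\qquad
c_n=\sum_{|k|=n}P_k\,v^k\sqrt{\frac{n!}{k!}} .
$$
Differentiating in $\zeta$ yields
$$
\sqrt{n+1}\,c_{n+1}=b_*c_n+\varsigma\sqrt n\,c_{n-1}.
$$
Let $m_n=\max(|c_n|,|c_{n+1}|)$. Solving the recurrence for $c_{n-1}$ gives
$$
m_{n-1}\le\big\{1+(1+|b_*|)/\sqrt n\big\}\,m_n .
$$
Hence $m_n\ge D_0\exp\{-2(1+|b_*|)\sqrt n\}$.

We now locate a large term in $c_n$ or $c_{n+1}$. Part (i), applied to every $t<\omega$, gives $\max_{|k|=n}|P_k|\le e^{o(n)}$. The squared weights $v^{2k}n!/k!$ are binomial probabilities, under which $E_k$ has mean $n\bar\ell$ with $\bar\ell=v_1^2\ell_1+v_2^2\ell_2$. Fix $\delta_1\in(0,\bar\ell)$. By Hoeffding's inequality, the terms with $|E_k-n\bar\ell|>\delta_1n$ contribute an exponentially small amount to $c_n$.

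Since $m_n\ge e^{-o(n)}$, there must be a $k$ with
$$
|k|\in\{n,n+1\},\qquad \big|E_k-|k|\bar\ell\big|\le\delta_1|k|,\qquad |P_k|\ge e^{-o(n)} .
$$
Choose $\delta_1$ so that $(\bar\ell+\delta_1)/(\bar\ell-\delta_1)<1+\delta$, and take $n=\lceil\log N/(\bar\ell-\delta_1)\rceil$. Then $k$ has the stated properties. ∎

### E.2 Upper Bound

**Step 1: the estimated factor scores.** Condition on the first half of the sample and on the treatment assignments. Restrict to the event that the first-stage errors are at most $B_0N^{-1/2}$ and that the second half contains at least $NP(R=1)/4$ treated units. For large $B_0$ and $N$, this event has probability arbitrarily close to one.

Write $\hat W$ for the estimated version of $\tilde W$. For a treated unit in the second half, $(\hat W,W)$ is Gaussian. Its mean and covariance are within $O(N^{-1/2})$ of those of the nominal law
$$
\mathcal N\left(0,\begin{pmatrix}\hat C&\hat C\\ \hat C&I\end{pmatrix}\right).
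$$
These covariances stay uniformly nonsingular, so the $\chi^2$-divergence of the actual law from the nominal law is $O(1/N)$.

Extend both laws by the true conditional distribution of $(Z,Y)$ given $W$, which leaves the divergence unchanged. For the whole subsample the divergence is bounded. By the Cauchy–Schwarz inequality, events of vanishing nominal probability have vanishing actual probability. We may thus work under the nominal law, where (8) holds exactly with $\hat C$ in place of $C$.

**Step 2: the series error.** Put $f_k=\int fh_k$ and $\hat f_k=\lambda_k^{-1}\mathbb P_1[Y\,Th_k(\hat W)]$. By (8), $\hat f_k$ is unbiased and has variance $O(e^{E_k}/N)$. There are $O(\log^2N)$ indices with $E_k\le\log N$. Markov's inequality shows that, with probability tending to one,
$$
\sum_{E_k\le\log N}e^{-E_k/2}\,|\hat f_k-f_k|\le N^{-1/2}\log^3N .
$$

Let $D\in L^2$ satisfy $|D_k|\lesssim e^{-t'E_k/2}$ for some $t'\in(0,1]$. By (7), its Hermite series converges in $L^1$, and $|f_k|\lesssim(1+|k|)^2$. On the event just displayed,
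$$
\Big|\hat I_Y(D)-\int fD\Big|
\lesssim N^{(1-t')/2}N^{-1/2}\log^3N+\sum_{E_k>\log N}(1+|k|)^2e^{-t'E_k/2}
\lesssim N^{-t'/2}\log^3N. \tag{9}
$$
This holds simultaneously for all $D$ that obey the same coefficient bound. The same argument applies to $Z$, with $\Pi(w_1)$ in place of $f(w)$.

**Step 3: calibration.** The first marginal of $D_{\alpha,\sigma}$ is exactly $\mathcal N(\alpha,\sigma^2)$, so $\check\Gamma(\alpha,\sigma)$ estimates $\Gamma(\alpha,\sigma)$. The minimizing property of $(\check\alpha,\check\sigma)$ and the Lipschitz inverse in Lemma 1 give
$$
|(\check\alpha,\check\sigma)-(\alpha,\sigma)|\lesssim
|(\check\Gamma-\Gamma)(\check\alpha,\check\sigma)|+|(\check\Gamma-\Gamma)(\alpha,\sigma)|+|\hat\Gamma_0-\Gamma_0| . \tag{10}
$$
For a sufficiently small $t'>0$, condition (6) holds throughout $\mathcal A$ and for all first-stage values near the truth. Lemma 2(i), (9) and (10) then show that $(\check\alpha,\check\sigma)$ is consistent.

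Now take a positive $t'\in(t,\omega_*)$. Condition (6) holds at $t'$ on a compact neighborhood of the true parameters. By consistency, (9) and (10) apply with this $t'$, and the calibration error is $O_p(N^{-t'/2}\log^3N)$.

Gaussian densities are locally Lipschitz in their parameters in the $L^1$ norm, and $0\le f\le1$. A final application of (9) gives
$$
|\check\psi-\psi|=O_p(N^{-t'/2}\log^3N)=o_p(N^{-t/2}).
$$
All bounds are uniform over $\mathcal P_\kappa$ by the last paragraph of Appendix C. ∎

### E.3 Lower Bound

**Construction.** Let $U=(U_1,U_2)$ have independent uniform components on $[0,1]$. Set
$$
\mu(a,U)=a,\qquad \Pi(a)=\tfrac14+\tfrac12\Phi(a),\qquad z(m,U)=1\{U_1\le\Pi(m)\},\qquad b(g)=\tfrac12+\tfrac18\arctan g .
$$
For a smooth function $h$ on $\mathbb R^2$, define
$$
q(r,m,g,U)=1\left\{U_2\le b(g)+r\,z(m,U)\,\frac{h(m,g-cm)}{\Pi(m)}\right\}.
$$
Suppose that
$$
|h|\le\frac1{20},\qquad |\partial_2h(w)|\le\frac1{16\{1+(cw_1+w_2)^2\}}. \tag{11}
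$$
The threshold for $U_2$ then lies in $[0,1]$, and $\Psi_r(a,g)=b(g)+r\,h(a,g-ca)$. Moreover,
$$
\partial_g\Psi_r\ge\frac1{16(1+g^2)}\ge\frac{\varphi(g)}8 .
$$
The resulting model $P_h$ therefore belongs to $\mathcal P_\kappa$. With $D$ the density of $\mathcal N(\nu,S)$, its target differs from that of $P_0$ by $\int hD$.

**Distance between the observed laws.** Given $X^*$ and $R=1$, the probability of $(Z,Y)=(1,1)$ changes by $Th(\tilde W)$, and that of $(1,0)$ changes by $-Th(\tilde W)$. Under $P_0$ both probabilities exceed $0.07$. Nothing else in the observed law changes. Hence
$$
\chi^2(P_h\,\|\,P_0)\lesssim\operatorname E\big[Th(\tilde W)^2\big]. \tag{12}
$$

**The case $\omega<1$.** Choose $\delta>0$ with $\omega(1+\delta)<t$, and take $k$ from Lemma 2(ii). Let
$$
h=\delta_0(1+|k|)^{-2}h_k .
$$
By (7), condition (11) holds for a small fixed $\delta_0>0$. By (8) and (12),
$$
N\chi^2(P_h\,\|\,P_0)\lesssim Ne^{-E_k}(1+|k|)^{-4}\le(1+|k|)^{-4}\longrightarrow0 .
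$$
The two targets differ by at least $N^{-\omega(1+\delta)/2-o(1)}$, which exceeds $2N^{-t/2}$ for large $N$.

**The case $\omega\ge1$.** Choose $t'\in(1,t)$ and let $h=\delta_0N^{-t'/2}h_{(0,0)}$. Again (11) holds and $N\chi^2\to0$. Since $\int h_{(0,0)}D>0$, the targets differ by more than $2N^{-t/2}$ for large $N$.

In both cases the total variation distance between the two sample laws tends to zero. No estimate can lie within $N^{-t/2}$ of both targets. The two error probabilities of any estimator therefore sum to at least $1-o(1)$, which proves (b). ∎
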